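# A robustness–time limit for deterministic Nash equilibrium seeking in multi-agent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately deterministic controllers can steer $N$ scalar first-order agents with bounded inputs to the Nash equilibrium of a strongly monotone game with Lipschitz pseudo-gradient, using only cost measurements. First, we allow measurement errors whose root mean square over the agents is at most $\nu$ at each instant. For horizons $T$ above a fixed polynomial in $N/\nu$, we prove that the optimal worst-case root-mean-square distance to the equilibrium has order $\min\{1,\sqrt{\nu}\max\{1,N/\ln T\}^{1/4}\}$. Thus, for a fixed error level and a fixed small tolerance, every deterministic controller, even a centralized one, needs time exponential in $N$. For uniformly bounded costs, random dithers reach distance $\mathcal O(\sqrt\nu)$ in a time independent of $N$. Then we prove an exponential lower bound with exact measurements, for decentralized deterministic controllers that are uniformly robust when each agent operates alone. It covers the integral Nash equilibrium seeking law of Krilašević and Grammatico with fixed amplitude, frequency band and estimator gains, small leakage, slow integrators and inactive projection.

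## 1. Introduction

An extremum seeking controller optimizes an unknown cost by perturbing its input and observing the response. The classical design, analyzed in [Krstić and Wang, 2000], correlates the cost with a sinusoidal dither. The design in [Guay and Dochain, 2017] obtains the gradient from a time-varying parameter estimator.

In a Nash equilibrium problem, many agents run such experiments at once, and each must separate its own effect on its cost from that of the others. Convergence to a neighborhood of the equilibrium was shown for sinusoidal dithers in [Frihauf et al., 2012], for random dithers in [Liu and Krstić, 2011] and for hybrid controllers in [Poveda and Teel, 2017].

Our starting point is the integral Nash equilibrium seeking control (I-NESC) law of [Krilašević and Grammatico, 2019], extended to coupling constraints in [Krilašević and Grammatico, 2020]. There, each agent collects the influence of all the others into one unknown parameter, and persistence of excitation is required agent by agent. Theorem 2 of the 2019 paper asserts convergence to an $\mathcal O(D^2)$ neighborhood of the equilibrium, where $D$ is the dither amplitude. Since the design is entirely local, one may hope that some version of it is both robust and fast in large games. We determine to what extent this is possible.

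The literature on large games contains both algorithms and lower bounds. Deterministic dithers can be shared by weakly coupled agents [Kutadinata et al., 2015], and they have been applied to quadratic games with infinitely many players [Frihauf et al., 2011]. Randomized payoff-based methods solve strongly monotone games in polynomial time [Bravo et al., 2018], [Drusvyatskiy et al., 2021], [Ba et al., 2021].

The closest lower bound that we know is in [Hart and Nisan, 2013]. It uses edge isoperimetry on the hypercube to show that deterministic algorithms need exponentially many payoff queries to find an approximate correlated equilibrium of a general binary-action game. Exponential bounds are also known for finite Lipschitz games [Goldberg and Katzman, 2021] and for deterministic nonsmooth nonconvex optimization [Kornowski, 2026]. Worst-case evaluation errors in convex optimization are studied in [Risteski and Li, 2016]. These results do not separate deterministic from randomized methods in strongly monotone games. In our hard instances, every agent even has a dominant strategy.

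**Contribution.**

- For scalar agents with bounded inputs and perturbed measurements, we prove a lower bound for all deterministic controllers, whatever their dithers, estimators or communication (Theorem 1). Under a root-mean-square error bound, determinism multiplies the error level by $\sqrt{N/\ln T}$, up to saturation.
- For horizons above a polynomial threshold, we match this bound up to constants with a decentralized integral scheme. A standard randomized variant removes the dependence on $N$ for bounded costs (Theorem 2).
- By a fixed-point argument, we transfer the lower bound to exact measurements for controllers that are robust in isolation (Theorem 3). We verify this property for I-NESC under the tuning of Section 4.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. For $v\in\mathbb R^N$, $v_{-i}$ is $v$ without its $i$th entry, and
$$|v|_q:=\Big(\tfrac1N\textstyle\sum_i|v_i|^q\Big)^{1/q},\qquad |v|_\infty:=\max_i|v_i|,$$
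with the convention $1/\infty=0$. Note that $|v|_2\le|v|_q$ for $q\ge2$. The vectors $\mathbf 1$ and $\mathbf e_i$ are the all-ones and the $i$th unit vector. The sine acts entrywise on vectors. For a scalar signal $f$, $\operatorname{rms}_T(f):=(T^{-1}\int_0^Tf^2\,dt)^{1/2}$.

## 2. Problem setup

Let $\mathcal I=\{1,\dots,N\}$ with $N\ge2$. Agent $i$ is described by
$$\dot x_i=-x_i+u_i,\qquad x_i(0)=0,\qquad y_i=h_i(x_i,x_{-i})+w_i, \tag{1}$$
where $x_i,u_i\in\mathbb R$, $h_i$ is an unknown cost and $w_i$ is a measurement error. For $w=0$, this is the model of [Krilašević and Grammatico, 2019] with $B_i=1$. The steady-state mapping is the identity, so the pseudo-gradient of the steady-state game is
$$F(u):=\big(\nabla_{x_i}h_i(u)\big)_{i\in\mathcal I}.$$
We fix constants $0<\mu<L$ and an input bound $R\ge5$.

*Standing Assumption 1 (Regularity).* Each $h_i$ is continuous and differentiable in $x_i$, and $F$ is $L$-Lipschitz. □

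*Standing Assumption 2 (Strong monotonicity).* For all $u,v$, it holds that $(F(u)-F(v))^\top(u-v)\ge\mu\|u-v\|^2$. The unique zero $u^*$ of $F$ lies in $[-1,1]^N$. □

The point $x^*=u^*$ is the unique Nash equilibrium. We write $\mathcal G$ for the class of these games and $\mathcal G_{\rm aff}$ for the subclass in which $F$ is affine. Adding a term $g_i(x_{-i})$ to $h_i$ changes neither $F$ nor $u^*$. We call such a term an *externality*.

Next, fix $q\in[2,\infty]$ and $\nu\in(0,1]$. An error $w=w(t,x)$ is *admissible* if it is measurable in $t$, Lipschitz in $x$, and
$$|w(t,x)|_q\le\nu\quad\text{for all }t,x. \tag{2}$$
For $q=2$, this is the usual bound in input-to-state stability, normalized per agent.

**Definition 1 (Deterministic controller).** A deterministic controller is a causal map from collective outputs $y$ to measurable inputs $u:[0,T]\to[-R,R]^N$, such that the closed loop has a unique solution for every game in $\mathcal G$ and every admissible error. □

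Such a controller may be centralized, have unlimited memory and use arbitrarily high frequencies. It may also know $N,T,\nu,q,\mu$ and $L$. For a class of games $\mathcal H$, the best accuracy achievable by time $T$ is
$$\mathcal E_T(\mathcal H):=\inf_{\text{controller}}\ \sup_{h\in\mathcal H,\ w\text{ admissible}}|x(T)-x^*|_2 .$$

## 3. Limits of deterministic Nash equilibrium seeking

We first show that agents on a known trajectory share a small budget of useful excitation. We then apply this fact to perturbed measurements and to exact measurements.

### 3.1 Excitation budget

If the motion of agent $i$ can be reconstructed from the states of the others, then an externality can imitate its effect on $y_i$. Only the unexplained part of the motion is informative. The next lemma bounds that part.

**Lemma 1 (Excitation budget).** Let $z^1,\dots,z^M\in[-1,1]^N$. There exist real-analytic functions $G_i:\mathbb R^{N-1}\to[-1,1]$, with $\|\nabla G_i\|\le1$ and $\|\nabla^2G_i\|\le\sqrt2$, such that the residuals $r_i(z):=z_i-G_i(z_{-i})$ satisfy
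$$\|r(z)\|^2\le28\ln M+7\min_k\|z-z^k\|^2\quad\text{for all }z\in[-1,1]^N. \tag{3}$$
Moreover, $G_i(z_{-i})$ is jointly continuous in $z_{-i}$ and $z^1,\dots,z^M$. □

*Proof.* See Appendix A. ∎

Along a curve of length $\ell\ge2$ in the cube, the total unexplained power is therefore $\mathcal O(\ln\ell)$ at every instant, even if each agent oscillates with power of order one. For example, the dithers $z_i=\cos((2i-1)t)$ are persistently exciting and mutually orthogonal. Yet, with $z_0:=z_1$,
$$z_i=2(2z_1^2-1)z_{i-1}-z_{i-2}\quad\text{for all }i\ge2 .$$

The logarithm in (3) is necessary. On the set $\{-1,1\}^m\times\{0\}^{N-m}$, the average of $\|r\|^2$ is at least $m$ for any choice of the $G_i$.

### 3.2 Perturbed measurement case

For $\Lambda>0$, define the effective error level
$$\nu_{\rm eff}(\Lambda):=\min\Big\{1,\ \nu\max\{1,N/\Lambda\}^{1/q}\Big\}.$$
Our lower bound allows a limited amount of randomness. The deterministic case is $S=1$.

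**Theorem 1 (Lower bound).** There exists $c>0$, depending only on $\mu$ and $L$, with the following property. Let $T\ge1$, let a controller be drawn at random from $S$ deterministic controllers, and set $\Lambda:=\ln(SRTN/\nu)$. Then, for some game in $\mathcal G$ and some time-invariant admissible error,
$$\mathbb E\,|x(T)-x^*|_2\ge c\sqrt{\nu_{\rm eff}(\Lambda)} .$$
The same holds for $\mathcal G_{\rm aff}$ with right-hand side $c\,\nu_{\rm eff}(\Lambda)/R$.

In both cases, the costs have the form $f(x_i)+g_i(x_{-i})$ and are real-analytic. They satisfy $\|\nabla^2h_i\|\le L$ everywhere and $|h_i|\le3L$ on $[-2,2]^N$. □

*Proof.* See Appendix B. ∎

Lemma 1 suggests that a deterministic scheme should excite only about $\ln T$ agents at a time. We now describe such a scheme. It requires a common clock but no communication.

Split $\mathcal I$ into $n=\lceil N/m\rceil$ groups of at most $m$ agents. Choose an amplitude $D\in(0,1]$ and set $\hat u=0$. In one *round*, the groups take turns. During the turn of group $J$, the state visits the points $\hat u+Ds$ for all $s$ with $s_i\in\{-1,1\}$ on $J$ and $s_i=0$ elsewhere.

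A move from $x$ to the next point $x^+$ takes one time unit under the constant input $(x^+-e^{-1}x)/(1-e^{-1})$. All these points lie in $[-2,2]^N$, so $|u_i|<5$. Each agent averages over the visits of its own turn and, at the end of the round, updates its integrator:
$$\hat\theta_i:=\frac1D\operatorname*{avg}_s\ s_iy_i,\qquad \hat u_i^+:=\operatorname{proj}_{[-1,1]}\Big(\hat u_i-\frac{\mu}{L^2}\hat\theta_i\Big). \tag{4}$$
After $k^*:=\lceil2(L/\mu)^2\ln(1/\nu)\rceil$ rounds, the state moves to $\hat u$ and stays there.

In the *randomized variant*, all agents form one group, and each round uses a fixed number of independent uniform sign vectors. This is the one-measurement simultaneous perturbation estimate of [Spall, 1997], which we include for comparison.

**Theorem 2 (Matching upper bounds).** There exists $C$, depending only on $\mu$ and $L$, such that the following hold for all admissible errors.

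1. If $T\ge T_0:=\big(4L^2N/(\mu^2\nu)\big)^2$, then a decentralized deterministic controller achieves $|x(T)-x^*|_2\le C\sqrt{\nu_{\rm eff}(\ln T)}$ on $\mathcal G$. Another achieves $C\nu_{\rm eff}(\ln T)$ on $\mathcal G_{\rm aff}$.
2. Suppose that $|h_i|\le H$ on $[-2,2]^N$ for all $i$, with $H$ known, and that $T\ge k^*\lceil H^2/\nu^2\rceil+1$. Then the randomized variant achieves $\mathbb E|x(T)-x^*|_2\le C\sqrt\nu$ on $\mathcal G$ with $D=\sqrt\nu$, and $C\nu$ on $\mathcal G_{\rm aff}$ with $D=1$. □

*Proof.* See Appendix C. ∎

The two theorems combine into the main result of the paper.

**Corollary 1 (Robustness–time law).** For $T\ge\max\{T_0,R\}$,
$$\tfrac c2\sqrt{\nu_{\rm eff}(\ln T)}\le\mathcal E_T(\mathcal G)\le C\sqrt{\nu_{\rm eff}(\ln T)},$$
$$\tfrac c{2R}\,\nu_{\rm eff}(\ln T)\le\mathcal E_T(\mathcal G_{\rm aff})\le C\,\nu_{\rm eff}(\ln T).$$
Moreover, let $q<\infty$, $T\ge1$ and $C\sqrt\nu\le\varepsilon<c$. Then $\mathcal E_T(\mathcal G)\le\varepsilon$ requires
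$$T\ge\frac{\nu}{RN}\exp\big(N(c^2\nu/\varepsilon^2)^q\big),$$
and it holds whenever $T\ge\max\{T_0,\exp(N(C^2\nu/\varepsilon^2)^q)\}$. □

*Proof.* For $T\ge\max\{T_0,R\}$, we have $\ln(RTN/\nu)\le3\ln T$. The function $\nu_{\rm eff}$ is nonincreasing and $\nu_{\rm eff}(3\Lambda)\ge\nu_{\rm eff}(\Lambda)/2$. This gives the two-sided bounds. The last claims follow by solving the bounds of Theorems 1 and 2 for $T$. ∎

For $q=2$, fixed $R$ and affine pseudo-gradients, the optimal gain from small measurement errors to equilibrium errors thus has order $\max\{1,\sqrt{N/\ln T}\}$. A gain independent of $N$ costs exponential time.

The hard games satisfy the hypothesis of Theorem 2(2) with $H=3L$, so the gap between deterministic and random dithers is exponential. A short pseudo-random seed does not close it, because $b$ random bits add only $b\ln2$ to $\Lambda$. The exponential gap occurs for every finite $q$ and disappears at $q=\infty$, where taking turns suffices.

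### 3.3 Exact measurement case

For $w=0$, the scheme (4) with $m=1$ works in polynomial time. An exponential lower bound must therefore restrict the controller. We show that a property of each agent in isolation is enough.

Consider local controllers
$$\dot\xi_i=f_i(t,\xi_i,y_i),\qquad (u_i,\hat u_i)=\psi_i(t,\xi_i), \tag{5}$$
with fixed initial states in open state spaces. The maps $f_i,\psi_i$ are continuous and locally Lipschitz in $(\xi_i,y_i)$. The signal $\hat u_i$ is the nominal, dither-free input.

*Assumption 1 (Robustness in isolation).* There exist $\gamma,\delta>0$ such that the following holds for every $i$. If $y_i=\frac12x_i^2+w_i(t)$, with $w_i$ measurable and $|w_i|\le1$, then the local closed-loop solution exists for all $t\ge0$, $|u_i|\le R$, and
$$\operatorname{rms}_T(\hat u_i)\le\delta+\gamma\operatorname{rms}_T(w_i)\quad\text{for all }T>0.\qquad\square$$

**Theorem 3 (Lower bound with exact measurements).** Let the controllers (5) satisfy Assumption 1 and let $T\ge1$. Then there exists a game
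$$h_i(x)=\tfrac12x_i^2-\tfrac12\sin x_i+g_i(x_{-i}), \tag{6}$$
with $g_i$ real-analytic, $|g_i|\le\frac12$, $\|\nabla g_i\|\le\frac12$ and $\|\nabla^2g_i\|\le\frac54$, such that the closed loop with $y_i=h_i(x)$ satisfies
$$\operatorname{rms}_T\big(|\hat u-u^*|_2\big)\ge\frac25-\delta-4\gamma\sqrt{\frac{\ln(RTN)}N}.\qquad\square \tag{7}$$

*Proof.* See Appendix D. ∎

The games (6) satisfy the Standing Assumptions with $\mu=\frac12$ and $L=\frac32$. Their pseudo-gradient is decoupled, so the convergence rate of the full-information integral law on them does not depend on $N$.

## 4. Example: the I-NESC law

Let $\varphi_i:=[1,u_i]^\top$ and $\hat\theta_i=[\hat\theta_i^0,\hat\theta_i^1]^\top$. With sinusoidal dithers, the law of [Krilašević and Grammatico, 2019] is
$$
\begin{aligned}
\dot{\hat y}_i&=\varphi_i^\top\hat\theta_i+K(y_i-\hat y_i)+c_i^\top\dot{\hat\theta}_i, &\dot c_i&=-Kc_i+\varphi_i,\\
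\dot{\hat\theta}_i&=\Sigma_i^{-1}\big(c_i(y_i-\hat y_i)-\sigma\hat\theta_i\big), &\dot\Sigma_i&=c_ic_i^\top-\rho\Sigma_i+\sigma I,\\
u_i&=\hat u_i+D\sin(\omega_it+\phi_i), &\dot{\hat u}_i&=-\hat\theta_i^1/\tau_i .
\end{aligned}\tag{8}
$$
Here $\rho$ stands for their gain $k^{\rm T}$. We take $\Sigma_i(0)=\alpha I$ and all other initial states zero, so their auxiliary state $\hat\eta_i$ vanishes. We omit the projection of $\hat\theta_i$. Appendix E bounds $\hat\theta_i$ independently of $N$, so the projection is inactive when the parameter sets are large enough.

**Proposition 1 (I-NESC is robust in isolation).** Fix $D,K,\rho,\alpha>0$, a band $0<\underline\omega\le\overline\omega$ and $\delta\in(0,1)$. There exist $R\ge5$, $\gamma>0$ and $\sigma^*>0$ with the following property. For each $\sigma\in(0,\sigma^*]$, there is $\tau^*$ such that (8) satisfies Assumption 1 for all $\omega_i\in[\underline\omega,\overline\omega]$, all phases $\phi_i$ and all $\tau_i\ge\tau^*$. □

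*Proof.* See Appendix E. ∎

**Corollary 2 (Exponential time for I-NESC).** Take the tuning of Proposition 1 with $\delta=1/10$, and set $c_1:=1/(3200\gamma^2)$. Let $N$ be so large that $\ln(RN)\le c_1N$. For all frequencies in the band, all phases, all $\tau_i\ge\tau^*$ and every $T\in[1,e^{c_1N}]$, there is a game (6) on which I-NESC with exact measurements satisfies
$$\operatorname{rms}_T\big(|\hat u-u^*|_2\big)\ge\tfrac15 .\qquad\square$$

*Proof.* Since $\ln(RTN)\le2c_1N$, the last term in (7) is at most $1/10$. ∎

The constant $1/5$ does not depend on $D$. Hence, for any small fixed amplitude and this tuning, the $\mathcal O(D^2)$ guarantee cannot hold with both a per-agent constant independent of $N$ and a settling time subexponential in $N$. The game depends on $T$, so the corollary makes no claim about the limit $t\to\infty$ in a fixed game.

We have not imposed the output-degree assumption of the 2019 paper, which here reads $F_i(x)\ne0$ for all $i$ and all $x\ne x^*$. No game in $\mathcal G$ satisfies it, because $F_i(\cdot,x_{-i})$ has a zero for every $x_{-i}$.

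## 5. Conclusion

For scalar linear agents in strongly monotone games, deterministic Nash equilibrium seeking over a sufficiently long horizon $T$ behaves as if root-mean-square measurement errors were larger by the factor $\max\{1,\sqrt{N/\ln T}\}$. The factor is attained by exciting about $\ln T$ agents at a time, and for bounded costs it is removed by independent random dithers. Under the tuning of Section 4, I-NESC suffers from the same obstruction even with exact measurements. We have not determined the corresponding law for a prescribed sparse interaction graph.

## Appendix A. Proof of Lemma 1

We reconstruct $z_i$ by exponential weights from a noisy copy of $z_{-i}$, and then average over the noise. The estimate (A.2) is of a standard type for exponential weights, see [Leung and Barron, 2006]. Leave-one-out prediction on subsets of the discrete cube goes back to [Haussler et al., 1994].

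**Construction.** Let $\eta$ be a standard Gaussian vector in $\mathbb R^N$ and let $Y=z+\eta$. Define probability vectors on $\{1,\dots,M\}$ by
$$p_k\propto e^{-\|Y-z^k\|^2/4},\qquad p_k^i\propto e^{-\|Y_{-i}-z_{-i}^k\|^2/4},$$
and set
$$G_i(z_{-i}):=\mathbb E\,\Psi_i(z_{-i}+\eta_{-i}),\qquad \Psi_i(Y_{-i}):=\sum_kp_k^iz_i^k\in[-1,1].$$
As a Gaussian convolution of a bounded function, $G_i$ is real-analytic. Its first two derivatives along a unit vector $v$ are
$$\mathbb E\big[\Psi_i\,v^\top\eta_{-i}\big]\quad\text{and}\quad\mathbb E\big[\Psi_i\,((v^\top\eta_{-i})^2-1)\big].$$
By the Cauchy–Schwarz inequality, their absolute values are at most $1$ and $\sqrt2$. Joint continuity follows from dominated convergence.

**Restoring the missing coordinate.** Fix $z\in[-1,1]^N$ and $i$. Let $\ell_k:=e^{-(Y_i-z_i^k)^2/4}\le1$. Then
$$p_k=\frac{p_k^i\ell_k}{\sum_jp_j^i\ell_j}\ge p_k^i\ell_k .$$
The variables $p_k^i$ and $\ell_k$ are independent. By Jensen's inequality, $\mathbb E\ell_k\ge e^{-((z_i-z_i^k)^2+1)/4}\ge e^{-5/4}$. Hence $\mathbb Ep_k^i\le e^{5/4}\,\mathbb Ep_k$.

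Jensen's inequality also gives $r_i(z)^2\le\sum_k(\mathbb Ep_k^i)(z_i-z_i^k)^2$. Summing over $i$, with $d_k:=\|z-z^k\|$, we obtain
$$\|r(z)\|^2\le e^{5/4}\,\mathbb E\sum_kp_kd_k^2 . \tag{A.1}$$

**Concentration of the weights.** We have $p_k=a_k/\sum_ja_j$, where
$$a_k:=\exp\big(-d_k^2/4+\eta^\top(z^k-z)/2\big).$$
These variables satisfy $\mathbb Ea_k=e^{-d_k^2/8}$ and $\mathbb E\ln a_k=-d_k^2/4$. For any index $j$, concavity of the logarithm gives
$$\frac18\sum_kp_kd_k^2\le\ln\sum_kp_ke^{d_k^2/8}\le\ln\sum_ka_ke^{d_k^2/8}-\ln a_j .$$
Taking expectations and using concavity again,
$$\mathbb E\sum_kp_kd_k^2\le8\ln M+2\min_jd_j^2 . \tag{A.2}$$
Since $e^{5/4}<7/2$, the bounds (A.1) and (A.2) imply (3). ∎

## Appendix B. Proof of Theorem 1

We run the controller on a reference game. We then construct two games with different equilibria that produce the same measurements as the reference game. Set
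$$\bar\mu:=\frac{L+\mu}2,\qquad\beta:=\min\Big\{\frac{L-\mu}3,\frac18\Big\},\qquad c:=\frac\beta{2\bar\mu},$$
and let $\bar\nu:=\nu_{\rm eff}(\Lambda)$ and $\epsilon:=\sqrt{\bar\nu}$, so that $\nu\le\epsilon\le1$. Define $\Phi(x):=\sin(x/\epsilon)$ for the class $\mathcal G$, and $\Phi(x):=x/R$ for $\mathcal G_{\rm aff}$.

**Reference trajectories.** Let $x^1,\dots,x^S$ be the trajectories of the $S$ controllers for $h_i^0(x):=\bar\mu x_i^2/2$ and $w=0$. By (1), $|x_i^s|\le R$ and $|\dot x_i^s|\le2R$. Hence each curve $\Phi(x^s(\cdot))$ lies in $[-1,1]^N$ and has speed at most $2R\sqrt N/\nu$.

Divide $[0,T]$ into $\lceil TR\sqrt N/\nu\rceil$ equal intervals, and sample all $S$ curves at the midpoints. This gives $M\le2e^\Lambda$ samples, and every point of every curve is within distance $1$ of a sample. Apply Lemma 1 to the samples. Since $\Lambda\ge\ln5>1$, along all the curves we have
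$$\|r\|^2\le28(\Lambda+\ln2)+7\le64\Lambda . \tag{B.1}$$
Also $|r_i|\le2$ there, so $\sum_i|r_i|^q\le2^{q-2}\cdot64\Lambda$ for finite $q$. Thus, for every $q\in[2,\infty]$,
$$|r|_q\le8\min\{1,\Lambda/N\}^{1/q},\qquad\text{hence}\qquad\beta\bar\nu\,|r|_q\le\nu . \tag{B.2}$$

**The two games.** Define
$$h_i^\pm(x):=h_i^0(x)\mp\beta\bar\nu\,r_i(\Phi(x)).$$
These costs are real-analytic and have the form $f(x_i)+g_i(x_{-i})$. On $[-2,2]^N$, they are bounded by $2\bar\mu+2\beta\le3L$.

For the class $\mathcal G$, the pseudo-gradient is
$$F_i^\pm(x)=\bar\mu x_i\mp\beta\epsilon\cos(x_i/\epsilon).$$
Its slope lies in $[\bar\mu-\beta,\bar\mu+\beta]\subset[\mu,L]$. The equilibria are $x^\pm=\pm\epsilon a\mathbf 1$, where $a\in(0,1)$ solves $\bar\mu a=\beta\cos a$. Since $\cos a>1/2$, we have $a\ge c$. By the chain rule and Lemma 1, the Hessian of the externality has norm at most $\beta(\sqrt2+1)\le L$. The matrix $\nabla^2h_i^\pm$ is block diagonal, so its norm is at most $L$.

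For $\mathcal G_{\rm aff}$, we have $F_i^\pm(x)=\bar\mu x_i\mp\beta\bar\nu/R$ and $x^\pm=\pm(2c\bar\nu/R)\mathbf 1\in[-1,1]^N$. The Hessian of the externality has norm at most $\beta\sqrt2\le L$.

**Indistinguishability.** Let $w^\pm(x)$ be the Euclidean projection of $h^0(x)-h^\pm(x)$ onto the convex set $\{v:|v|_q\le\nu\}$. These errors are time-invariant and admissible. By (B.2), the projection is inactive on the reference trajectories. Therefore
$$h^\pm(x^s(t))+w^\pm(x^s(t))=h^0(x^s(t))\quad\text{for all }s\text{ and all }t\le T.$$
By uniqueness, $x^s$ is the closed-loop trajectory of controller $s$ in both perturbed problems. The triangle inequality gives
$$\mathbb E|x^s(T)-x^+|_2+\mathbb E|x^s(T)-x^-|_2\ge|x^+-x^-|_2 .$$
The right-hand side is at least $2c\sqrt{\bar\nu}$ for $\mathcal G$ and at least $2c\bar\nu/R$ for $\mathcal G_{\rm aff}$. One of the two signs yields the claim. ∎

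## Appendix C. Proof of Theorem 2

We bound the bias of the estimate (4), then the effect of the measurement errors, and finally the error of the integrator.

**Bias.** Let $i$ belong to group $J$. The quantity $h_i(\hat u+Ds-Ds_i\mathbf e_i)$ does not depend on $s_i$, so its product with $s_i$ averages to zero. Subtracting it gives
$$\frac1D\operatorname*{avg}_s\ s_ih_i(\hat u+Ds)=\operatorname*{avg}_s\int_0^1F_i(\hat u+Ds-\lambda Ds_i\mathbf e_i)\,d\lambda .$$
If $F$ is affine, the right-hand side equals $F_i(\hat u)$.

In general, the integral is within $LD/2$ of $F_i(\hat u+Ds)$, and $\|F(\hat u+Ds)-F(\hat u)\|\le LD\sqrt{|J|}$. The bias on group $J$ thus has Euclidean norm at most $\frac32LD\sqrt{|J|}$. Summing the squares over the groups, its $|\cdot|_2$ norm is at most $\frac32LD$.

**Measurement errors.** Let $v_i:=D^{-1}\operatorname{avg}_ss_iw_i$. For finite $q$, convexity and (2) give $\sum_{i\in J}|v_i|^q\le N(\nu/D)^q$ for each of the $n$ groups. Hence
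$$|v|_2\le|v|_q\le\nu_n/D,\qquad\nu_n:=n^{1/q}\nu .$$
This is also clear for $q=\infty$. Consequently,
$$|\hat\theta-F(\hat u)|_2\le\Delta:=\tfrac32LD+\nu_n/D, \tag{C.1}$$
and the first term is absent on $\mathcal G_{\rm aff}$.

**Integrator.** The map $u\mapsto u-\mu L^{-2}F(u)$ is a contraction with factor $\varrho:=\sqrt{1-\mu^2/L^2}\le1-\mu^2/(2L^2)$. The projection is nonexpansive and fixes $u^*$, so
$$|\hat u^+-u^*|_2\le\varrho\,|\hat u-u^*|_2+\mu L^{-2}|\hat\theta-F(\hat u)|_2 .$$
The initial error is at most $1$ and $\varrho^{k^*}\le\nu$. After $k^*$ rounds, therefore,
$$|\hat u-u^*|_2\le\nu+2\Delta/\mu . \tag{C.2}$$

**Part 1.** Take $m:=\min\{N,\lfloor\frac12\log_2T\rfloor\}$. The scheme ends by time $k^*N\sqrt T+1$. This is at most $T$, since
$$k^*N+1\le\frac{4L^2N}{\mu^2\nu}\le\sqrt T .$$
As $T\ge16$, we have $\lfloor\frac12\log_2T\rfloor\ge\frac14\ln T$. Hence $n\le8\max\{1,N/\ln T\}$ and $\min\{1,\nu_n\}\le3\nu_{\rm eff}(\ln T)$.

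If $\nu_n\ge1$, use $u\equiv0$, whose error is at most $1$. Otherwise, take $D=\sqrt{\nu_n}$ on $\mathcal G$ and $D=1$ on $\mathcal G_{\rm aff}$. The claim follows from (C.1) and (C.2).

**Part 2.** Use $\lceil H^2/\nu^2\rceil$ sign vectors per round. Conditionally on $\hat u$, the error-free estimate has the mean computed above, with $J=\mathcal I$. Each of its entries has variance at most $\nu^2/D^2$. The measurement errors contribute at most $\nu/D$ for every realization. Thus (C.1) and (C.2) hold in expectation with $2\nu$ in place of $\nu_n$. The stated choices of $D$ complete the proof. ∎

## Appendix D. Proof of Theorem 3

There is now no measurement error to cancel the residual, so the externality changes the trajectory that it is meant to reconstruct. We resolve this circularity by a fixed point.

Divide $[0,T]$ into $M:=\lceil TR\sqrt N\rceil$ equal intervals with midpoints $t_1,\dots,t_M$. For $Z=(z^1,\dots,z^M)\in[-1,1]^{NM}$, let $G_i^Z$ and $r^Z$ be given by Lemma 1. Consider the game (6) with
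$$g_i(x_{-i}):=\tfrac12G_i^Z(\sin x_{-i}).$$
The stated bounds on $g_i$ follow from the chain rule, since $(1+\sqrt2)/2<5/4$. The exact output can be written as
$$y_i=\tfrac12x_i^2+w_i,\qquad w_i:=-\tfrac12r_i^Z(\sin x),\qquad|w_i|\le1 . \tag{D.1}$$
Along any solution, each agent is therefore in the situation of Assumption 1. Hence the closed-loop solution $x^Z$ exists for all $t\ge0$, and $|u_i|\le R$.

The closed-loop vector field is jointly continuous in the state and $Z$, and locally Lipschitz in the state uniformly in $Z$. Thus
$$Z\mapsto\big(\sin x^Z(t_1),\dots,\sin x^Z(t_M)\big)$$
is a continuous self-map of $[-1,1]^{NM}$. By Brouwer's theorem it has a fixed point, which we use from now on.

The curve $\sin x^Z$ has speed at most $2R\sqrt N$. On $[0,T]$, it therefore stays within distance $1$ of the set $\{z^1,\dots,z^M\}$. As in (B.1), we obtain
$$\|w(t)\|\le4\sqrt{\ln(RTN)}\quad\text{for all }t\le T .$$
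Assumption 1 and Minkowski's inequality give
$$\operatorname{rms}_T(|\hat u|_2)\le\delta+\gamma\operatorname{rms}_T(|w|_2)\le\delta+4\gamma\sqrt{\ln(RTN)/N}.$$
Finally, $u^*=a\mathbf 1$, where $a=\frac12\cos a$. Since $\frac12\cos\frac25>\frac25$, we have $a>\frac25$. The triangle inequality yields (7). ∎

## Appendix E. Proof of Proposition 1

We drop the agent index and let $y=\frac12x^2+w$ with $|w|\le1$. We write the estimator as a cascade of filters, solve it for a frozen nominal input, and then let that input vary slowly.

**Parameter estimation scheme.** Define $\zeta:=\hat y-c^\top\hat\theta$ and $b:=\Sigma\hat\theta$. Differentiation along (8) gives
$$\dot\zeta=K(y-\zeta),\qquad\dot b=-\rho b+c\,(y-\zeta).$$
Thus $X:=(x,c,\zeta,\Sigma,b)$ is a cascade of stable first-order filters, and $\hat\theta=\Sigma^{-1}b$.

**Frozen input.** Extend $w$ by zero to negative times. For $a\in\mathbb R$, let $X^a$ be the solution of the cascade with $\hat u\equiv a$ and $\sigma=0$ that is bounded on $\mathbb R$. Write
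$$\langle f\rangle(t):=\int_0^\infty\rho e^{-\rho s}f(t-s)\,ds,\qquad\operatorname{Cov}(f,g):=\langle fg\rangle-\langle f\rangle\langle g\rangle .$$

We have $Kc^a=[1,a+p]^\top$, where $p$ is the steady-state response of the filter $K/(s+K)$ to the dither. The periodic function $V:=\operatorname{Cov}(p,p)$ is positive. By compactness, $V\ge V_0>0$ uniformly in time, phase and $\omega\in[\underline\omega,\overline\omega]$.

Since $\rho\Sigma^a=\langle c^ac^{a\top}\rangle$ and $\rho b^a=\langle c^a\dot\zeta^a\rangle/K$, we have $\det\Sigma^a=V/(\rho^2K^4)$. The second entry of $\theta^a:=(\Sigma^a)^{-1}b^a$ is the regression slope
$$\vartheta(t,a)=\operatorname{Cov}(p,\dot\zeta^a)/V .$$

Write $x^a=a+\chi$, where $\chi$ is the steady-state response of $1/(s+1)$ to the dither. The signal $\dot\zeta^a$ is the response of $Ks/(s+K)$ to $\frac12a^2+a\chi+\frac12\chi^2+w$. With $\kappa:=\omega^2/(1+\omega^2)$, this gives
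$$\dot\zeta^a=a\big(\kappa p+(1-\kappa)\dot p\big)+p_2+\tilde w ,$$
where $p_2$ is a sinusoid of frequency $2\omega$ and $\tilde w$ is the filtered error. Using $\dot V=2\operatorname{Cov}(p,\dot p)$, we obtain
$$\vartheta(t,a)=\kappa a+aP_1(t)+P_2(t)+W(t), \tag{E.1}$$
$$P_1:=\frac{1-\kappa}2\frac{\dot V}V,\qquad P_2:=\frac{\operatorname{Cov}(p,p_2)}V,\qquad W:=\frac{\operatorname{Cov}(p,\tilde w)}V .$$

Both $P_1$ and $P_2$ are periodic with zero mean. Indeed, $P_1$ is the derivative of a periodic function, and $P_2$ changes sign under a shift by $\pi/\omega$.

Moreover, $|W|\le2D\langle|\tilde w|\rangle/V_0$, and the map $w\mapsto\tilde w$ has gain at most $2K$ on $L^2(0,T)$ and on $L^\infty(0,T)$. So the map $w\mapsto W$ has gain at most $4DK/V_0$ on both spaces. We set
$$\gamma:=\frac{4DK}{V_0}\cdot\frac{1+\underline\omega^2}{\underline\omega^2},\qquad A:=\gamma+1,\qquad R:=\max\{5,A+D\}.$$

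**Slowly varying input.** Let $\sigma\le1\le\tau$, and let $[0,t_1)$ be the maximal interval on which the solution exists with $|\hat u|<A$. Below, $C_0$ denotes constants that depend only on the data fixed in the proposition. Constants $C_\sigma$ may also depend on $\sigma$.

On $[0,t_1)$, we have $\|X\|\le C_0$ and $\Sigma\succeq\min\{\alpha,\sigma/\rho\}I$. Hence
$$\|\hat\theta\|\le C_\sigma,\qquad|\dot{\hat u}|\le C_\sigma/\tau . \tag{E.2}$$

Fix $t<t_1$ and put $a=\hat u(t)$. Each component of $X-X^a$ solves a stable first-order equation. Its input is bounded by $C_0$ times the sum of $|\hat u-a|$, $\sigma$ and the norms of the preceding components. With $\lambda:=\frac12\min\{1,K,\rho\}$, successive convolutions give
$$
\begin{aligned}
\|X(t)-X^a(t)\|&\le C_0\Big(\sigma+e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}|\hat u(s)-a|\,ds\Big)\\
&\le C_0\sigma+C_\sigma\big(e^{-\lambda t}+1/\tau\big).
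\end{aligned}
$$

Next,
$$\Sigma^a(\hat\theta-\theta^a)=(b-b^a)-(\Sigma-\Sigma^a)\hat\theta ,$$
and both $\|(\Sigma^a)^{-1}\|$ and $\|\theta^a\|$ are at most $C_0$ for $|a|\le A$. Together with (E.2), this yields
$$\|\hat\theta-\theta^a\|\le C_0\sigma\big(1+\|\hat\theta-\theta^a\|\big)+C_\sigma\big(e^{-\lambda t}+1/\tau\big).$$
For $C_0\sigma\le\frac12$, we conclude that
$$|\hat\theta^1(t)-\vartheta(t,\hat u(t))|\le C_0\sigma+C_\sigma\big(e^{-\lambda t}+1/\tau\big). \tag{E.3}$$

**Integrator.** The primitives $Q_j(t):=\int_0^tP_j$ are bounded by $C_0$. Define
$$v:=\hat u+(\hat uQ_1+Q_2)/\tau ,$$
so that $v(0)=0$ and $|v-\hat u|\le C_0/\tau$. By (E.1)–(E.3),
$$\tau\dot v=-\kappa v-W+E,\qquad|E(t)|\le C_0\sigma+C_\sigma\big(e^{-\lambda t}+1/\tau\big).$$
The kernel $k_\tau(t):=\tau^{-1}e^{-\kappa t/\tau}$ has integral $1/\kappa$ and is bounded by $1/\tau$. Therefore
$$|\hat u+k_\tau*W|\le C_0\sigma+C_\sigma/\tau\quad\text{on }[0,t_1).$$
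Choose first $\sigma^*$ and then $\tau^*$ so that the right-hand side is at most $\delta$.

The map $w\mapsto k_\tau*W$ has gain at most $\gamma$ on $L^\infty$ and on $L^2$. The first bound gives $|\hat u|\le\gamma+\delta<A$. Since the other states are bounded and $\Sigma$ is uniformly positive definite, $t_1=\infty$. Thus $|u|\le R$, and (E.2) bounds $\hat\theta$ for all time. The second bound gives $\operatorname{rms}_T(\hat u)\le\delta+\gamma\operatorname{rms}_T(w)$. ∎
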